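# On Diagonalizing a Semidefinite Constraint with Smooth Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The eigenvalues of a real positive definite $n\times n$ matrix $X$ and the pivots of its $LDL^T$ factorization have two things in common: their product is $\det X$, and their gradients, where they exist, have rank one. We call a system of $n$ positive functions with these properties a diagonalization, and we find all diagonalizations that are continuously differentiable on the whole positive definite cone. They are automatically concave. Up to congruence, order, and scaling, they come from a block $LDL^T$ factorization with blocks of order one or two, each block of order two being split by a convex subset of the plane. In the same sense, the ordinary pivots are the only rational diagonalization. They are also the only factorization of $\det X$ into $n$ positive concave $C^2$ functions whose Hessians have the least possible total rank everywhere. We also classify infinitely differentiable diagonalizations locally, near generic points.

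## 1 Introduction

Suppose that we are given a *semidefinite programming problem* (SDP) and wish to pass it to a nonlinear programming code. The constraint $X\succeq0$ must then be replaced with scalar inequalities, say

$$h_j(X)\ge0,\qquad j=1,\dots,n. \tag{1}$$

Here $X$ lies in the space $\mathcal S^n$ of real symmetric $n\times n$ matrices. We write $\mathcal S^n_+$ and $\mathcal S^n_{++}$ for the positive semidefinite and positive definite cones, and we take gradients with respect to the trace inner product.

Vanderbei and Benson [10] examine two choices for (1). The eigenvalues are neither smooth nor, apart from the smallest, concave. The pivots $d_j$ of the factorization $X=LDL^T$ are both smooth and concave on $\mathcal S^n_{++}$.

The two choices share a structure. Let $\mathcal O\subseteq\mathcal S^n_{++}$ be open and connected. We call a system $h=(h_1,\dots,h_n)$ of $C^1$ functions a *diagonalization* on $\mathcal O$ if, for every $X\in\mathcal O$, there is a nonsingular *frame* $V=[v_1\ \cdots\ v_n]$ with

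$$V^TXV=\operatorname{Diag}(h(X)),\qquad \nabla h_j(X)=v_jv_j^T. \tag{2}$$

The eigenvalues satisfy (2) with $V$ orthogonal, wherever they are distinct. The pivots satisfy it with $V=L^{-T}$. Two systems are *equivalent* if they differ by a fixed congruence $X\mapsto G^TXG$, a renumbering, and positive constant factors. These operations preserve (2).

We ask: what other diagonalizations are there, and which of them are smooth and concave on the whole cone?

Section 2 explains what (2) means for an interior-point method and constructs a family of examples from convex sets in the plane. In Section 3, we show that every diagonalization on all of $\mathcal S^n_{++}$ is concave. Section 4 contains the main result, Theorem 5: up to equivalence, these diagonalizations are exactly the block pivots of orders one and two, with the latter split by planar convex sets. Section 5 treats concave $C^2$ constraints that are not assumed to satisfy (2). Section 6 gives the local classification, in which eigenvalues reappear, and Section 7 compares the resulting Newton systems.

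The use of pivots as constraints goes back to Fletcher [7]. Raghunathan and Biegler [9] studied their derivatives and the associated search direction, and Chua [4] used the Cholesky factor to define weighted centers. The closest work that we know on classification is in differential geometry. The level sets of a diagonalization form what is called a hyperpolar foliation of the symmetric space $\mathcal S^n_{++}$. Berndt, Díaz-Ramos, and Tamaru [2] classified the hyperpolar foliations of noncompact symmetric spaces whose leaves are orbits of a group. The members of their list relevant here correspond to planar sets bounded by hyperbolas. We assume no group action, and arbitrary convex sets appear. For $n=2$, our theorem is essentially the description of geodesic foliations of the hyperbolic plane by curves of curvature at most one (see Ferus [6]), so its main content is for $n\ge3$.

## 2 Examples of Diagonalizations

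An interior-point method for (1) keeps one multiplier $y_j$ for each constraint and judges centrality by the products $y_jh_j$. An SDP method uses the eigenvalues of $XZ$, where $Z$ is the dual matrix. Diagonalizations are the formulations for which the two agree.

**Theorem 1** *For positive $C^1$ functions $h_1,\dots,h_n$ on $\mathcal O$, the following are equivalent.*

1. *They form a diagonalization.*
2. *For all $X\in\mathcal O$ and $y\in\mathbb R^n$, the eigenvalues of $XZ$, where $Z=\sum_jy_j\nabla h_j(X)$, are the numbers $y_jh_j(X)$.*
3. *Their product is a constant multiple of $\det X$, and each gradient has rank at most one.*

**Proof 1** Under (2), $XZ=V^{-T}\operatorname{Diag}(y_jh_j)V^T$, which gives statement 2.

Assume statement 2, and note that $XZ$ is similar to the symmetric matrix $X^{1/2}ZX^{1/2}$. Taking $y=e_j$ shows that $\nabla h_j$ has rank one. Taking $y_j=1/h_j$ gives

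$$\sum_j\nabla\log h_j=X^{-1}=\nabla\log\det X, \tag{3}$$

and statement 3 follows.

Finally, assume statement 3 and write $\nabla h_j=\pm v_jv_j^T$. Then (3) holds and reads $V\operatorname{Diag}(\pm1/h_j)V^T=X^{-1}$. Hence $V$ is nonsingular, all signs are positive, and (2) holds. ∎

### 2.1 Block Pivots—Combining Diagonalizations

Partition $\{1,\dots,n\}$ into consecutive intervals, called *blocks*. For a block $B$, let $A$ be the union of the earlier blocks. The *block pivot* is

$$S_B(X)=X_{BB}-X_{BA}X_{AA}^{-1}X_{AB}.$$

We have $X=L\operatorname{Diag}(S_B)L^T$, with $L$ block unit lower triangular, and $\det X=\prod_B\det S_B$. We also have the classical formula (see, e.g., [1])

$$q^TS_B(X)q=\min\{v^TXv:\ v_B=q,\ v_i=0\text{ for }i\notin A\cup B\}. \tag{4}$$

Differentiation gives $dS_B=U_B^T\,dX\,U_B$, where $U_B$ consists of the columns of $L^{-T}$ indexed by $B$. By Theorem 1, applying a diagonalization to each $S_B(X)$ therefore produces a diagonalization of $X$. Blocks of order one give the ordinary pivots.

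### 2.2 Eigenvalues—Smooth Locally

Fix a diagonal matrix $\Sigma$ with entries $\pm1$. For $S\succ0$, the eigenvalues $\mu_j$ of $\Sigma S$ are real and nonzero. Where they are distinct, their eigenvectors $q_j$ can be normalized by $q_j^TSq_j=|\mu_j|$, and the usual perturbation formula gives $\nabla|\mu_j|=q_jq_j^T$. Thus the $|\mu_j|$ form a diagonalization near any such $S$.

### 2.3 Planar Convex Sets—Smooth and Concave

Call a set $P\subseteq\mathbb R^n$ *admissible* if it is nonempty, closed, and convex, does not contain the origin, and satisfies $tP\subseteq P$ for $t\ge1$. Put

$$h_P(X)=\min_{v\in P}v^TXv.$$

As a minimum of linear functions, $h_P$ is concave. The minimizer $v$ is unique and continuous in $X\succ0$, so $h_P$ is $C^1$ with gradient $vv^T$.

**Theorem 2** *If $Q\subseteq\mathbb R^2$ is admissible, then $h_Q(S)$ and $\det S/h_Q(S)$ are concave and form a diagonalization on $\mathcal S^2_{++}$.*

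**Proof 2** We use the blocker $Q^\circ=\{w:w^Tq\ge1\ \forall q\in Q\}$, as in Fulkerson [8]. Let $q$ attain $h_Q(S)$. The optimality condition says that $w=Sq/h_Q(S)$ lies in $Q^\circ$, and $w^TS^{-1}w=1/h_Q(S)$. For any $w'\in Q^\circ$, the Cauchy–Schwarz inequality gives

$$1\le(w'^Tq)^2\le(w'^TS^{-1}w')\,h_Q(S).$$

Thus $Q^\circ$ is admissible and $h_{Q^\circ}(S^{-1})=1/h_Q(S)$. If $R$ is rotation through a right angle, then $R^TSR=(\det S)S^{-1}$. Hence $\det S/h_Q(S)=h_{RQ^\circ}(S)$. Both functions are concave with rank-one gradients, and Theorem 1 applies. ∎

A ray or a half-plane gives a pair of ordinary pivots. The set $Q=\{q:q_1\ge\sqrt{1+q_2^2}\}$ gives

$$h_\pm(S)=\sqrt{\Big(\frac{s_{11}+s_{22}}2\Big)^2-s_{12}^2}\ \pm\ \frac{s_{11}-s_{22}}2. \tag{5}$$

These functions are analytic on $\mathcal S^2_{++}$ and continuous on $\mathcal S^2_+$.

## 3 The Concavity of the $h_j$'s

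In this section we show that differentiability on the whole cone forces concavity. The argument treats one function at a time. It is a matrix version of the standard comparison between a function of unit gradient and the Busemann functions of its gradient lines.

**Theorem 3** *Let $g$ be a positive $C^1$ function on $\mathcal S^n_{++}$. Suppose that at each $X$ we have $\nabla g(X)=vv^T$ for some $v$ with $v^TXv=g(X)$. Then $g=h_P$ for an admissible set $P$. In particular, $g$ is concave.*

**Proof 3** Since $\nabla g\succeq0$, the function $g$ is nondecreasing in the semidefinite order. Since $\operatorname{tr}(X\nabla g)=g$, it is homogeneous of degree one. The cone is simply connected, so we may choose $v=v(X)$ continuously. Put $w(X)=Xv(X)/g(X)$, so that $w^Tv=1$ and $w^TX^{-1}w=1/g$.

Give $\mathcal S^n_{++}$ the Riemannian metric $\|H\|_X=\|X^{-1/2}HX^{-1/2}\|_F$ defined by the barrier $-\log\det X$. This metric is complete, and the geodesic through $X$ with velocity $H$ is $X^{1/2}\exp(tX^{-1/2}HX^{-1/2})X^{1/2}$ (see [3], Chapter 6).

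The Riemannian gradient of $\log g$ is the continuous vector field $g\,ww^T$, which has length one. Hence $\log g$ is 1-Lipschitz. By Peano's theorem and completeness, the field has an integral curve through any given $X$, defined for all real $t$. Along this curve $\log g$ grows at unit rate. The curve therefore minimizes length between any two of its points, and so it is the geodesic

$$X+(e^t-1)\,g(X)\,ww^T,\qquad w=w(X).$$

The matrix $N=X-g(X)ww^T$ is positive semidefinite, with null space spanned by $v=v(X)$. The value of $g$ on the geodesic is $e^tg(X)$, so homogeneity gives

$$g(\theta N+\sigma ww^T)=\sigma\qquad\text{for all }\theta,\sigma>0. \tag{6}$$

Let $X'\succ0$ and $\sigma>v^TX'v$. The form $\sigma ww^T-X'$ is positive on the null space of $N$, so $X'\preceq\theta N+\sigma ww^T$ for large $\theta$. By monotonicity and (6), $g(X')\le\sigma$. We have shown that

$$g(X')\le v(X)^TX'v(X)\qquad\text{for all }X,X'\succ0. \tag{7}$$

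Now use (7) to bound the left-hand side of (6) by means of an arbitrary vector $v(X')$, and let $\theta\to0$. We get $(w(X)^Tv(X'))^2\ge1$. Since the inner product is continuous and equals one at $X'=X$, it is always at least one.

Consequently,

$$P=\{u:\ w(X)^Tu\ge1\ \ \forall X\succ0\}$$

is admissible and contains every $v(X)$. For $u\in P$, the Cauchy–Schwarz inequality gives $u^TXu\ge1/(w^TX^{-1}w)=g(X)$, with equality at $u=v(X)$. ∎

## 4 The Classification on the Whole Cone

It remains to decide when a product of functions $h_{P_j}$ can equal the determinant. The triangular structure already follows from a weaker assumption, namely that the barrier $-\sum_j\log h_{P_j}$ is within a bounded distance of the usual one.

**Theorem 4** *Let $P_1,\dots,P_n\subseteq\mathbb R^n$ be admissible. Suppose that $\prod_jh_{P_j}(X)/\det X$ is bounded above and bounded away from zero on $\mathcal S^n_{++}$. After a change of basis and a renumbering, there are blocks of order one or two and admissible sets $Q_j\subseteq\mathbb R^{|B|}$ such that*

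$$h_{P_j}(X)=h_{Q_j}(S_B(X)),\qquad j\in B.$$

*In a block of order two, both sets $Q_j$ have interior points.*

**Proof 4** Let $C_j=\bigcup_{t>0}tP_j$, let $K_j$ be its closure, and let $U_j$ be the interior of $K_j$. The cone $C_j$ is convex, so $U_j\subseteq C_j$. Admissibility gives

$$P_j+K_j\subseteq P_j. \tag{8}$$

We begin with two facts about these cones.

*(a) Vectors chosen from distinct cones $C_j$ are linearly independent.* Otherwise, we could find $u_1\in P_1,\dots,u_n\in P_n$, all orthogonal to a unit vector $a$. At $X=I+taa^T$ we would have $h_{P_j}(X)\le\|u_j\|^2$ for every $j$, while $\det X\to\infty$ as $t\to\infty$.

*(b) The cones $\pm K_j$ cover $\mathbb R^n$.* Suppose that a unit vector $x$ lies in none of them. The line $\mathbb Rx$ is then at positive distance from each $P_j$. Indeed, if $u_k\in P_j$ and $u_k-t_kx\to0$, then $|t_k|$ stays away from zero, and a subsequence of $u_k/|t_k|$ tends to $x$ or $-x$. At $X=I-(1-\epsilon)xx^T$, all the $h_{P_j}$ thus stay away from zero as $\epsilon\to0$. This is impossible, because $\det X=\epsilon$.

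Since the cones are closed, those with nonempty interior suffice for the covering in (b). We distinguish two cases.

*Case 1: only one cone, say $K_1$, has interior points.* It lies in a half-space $\{a\ge0\}$, where $a$ is a nonzero linear functional, and $K_1\cup-K_1=\mathbb R^n$. Hence it is this half-space. Put $E=\ker a$. By (8), $P_1+E=P_1$. Every vector outside $E$ lies in $\pm U_1$, so (a) gives $P_j\subseteq E$ for $j\ge2$.

*Case 2: at least two cones, say $K_1$ and $K_2$, have interior points.* By (a), $U_1$ is disjoint from $U_2$ and from $-U_2$. Separation gives linear functionals $a,b$ with

$$a>0,\ b>0\ \text{ on }U_1,\qquad a<0,\ b>0\ \text{ on }U_2.$$

They are linearly independent. Put $E=\ker a\cap\ker b$.

By (a), the open cones $U_1+U_2$ and $U_1-U_2$ miss $\pm C_j$ for $j\ge3$, and so they miss $\pm K_j$. By (b), they are covered by $\pm K_1$ and $\pm K_2$. Of these four cones, only $K_1$ has points where $a>0$ and $b>0$. Using openness once more, we get

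$$u\in U_1,\quad u'\in U_2,\quad a(u+tu')>0,\quad b(u+tu')>0\quad\Longrightarrow\quad u+tu'\in U_1 \tag{9}$$

for every real $t$.

Fix $u\in U_1$, $u'\in U_2$, and $t>0$ with $a(u+tu')>0$. Let $z\in E$ be so small that $u'+z\in U_2$. By (9), $u+t(u'+z)\in U_1$. Subtracting $tu'$ and using (9) again gives $u+tz\in U_1$. This vector has the same values of $a$ and $b$ as $u$, so the step can be repeated with the same $t$. Thus $u+ktz\in U_1$ for all $k\ge1$, and hence $z\in K_1$.

It follows that $E\subseteq K_1$. By symmetry, $E\subseteq K_2$. Then (8) shows that $P_1+E=P_1$ and $P_2+E=P_2$, and that both sets have interior points.

The vectors $u,u'$ span $\mathbb R^n/E$, and $U_1,U_2$ are invariant under translation by $E$. Therefore every vector outside $E$ is a linear combination of a vector in $U_1$ and a vector in $U_2$. By (a), $P_j\subseteq E$ for $j\ge3$.

In both cases we have found a subspace $E$ of codimension $k\in\{1,2\}$ such that $k$ of the sets are invariant under $E$ and the others lie in $E$. Choose a basis beginning with a basis of $E$, and let $B$ consist of the last $k$ indices. Renumber so that the invariant sets are $P_j=E\times Q_j$, $j\in B$. By (4), $h_{P_j}(X)=h_{Q_j}(S_B(X))$ for these sets.

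The remaining functions depend only on the leading submatrix of order $n-k$. Restricting to block diagonal $X$ with $S_B=I$ shows that they satisfy the hypothesis in that dimension. A change of basis within $E$ does not affect $S_B$, so induction finishes the proof. ∎

**Theorem 5** *A system is a diagonalization on $\mathcal S^n_{++}$ if and only if it is equivalent to one of the following form. Partition the indices into blocks of order one or two. For a block $B=\{j\}$, take $h_j=S_B(X)$. For a block $B=\{i,j\}$, choose an admissible set $Q\subseteq\mathbb R^2$ and take*

$$h_i(X)=\min_{q\in Q}q^TS_B(X)q,\qquad h_j(X)=\frac{\det S_B(X)}{h_i(X)}.$$

*All of these functions are concave.*

**Proof 5** The systems described are diagonalizations by Theorem 2 and Section 2.1. They are concave by Theorem 3.

Conversely, let $h$ be a diagonalization. By Theorem 3, $h_j=h_{P_j}$ for admissible sets $P_j$. By Theorem 1, the product is a constant multiple of $\det X$, so Theorem 4 applies. Take $X$ block diagonal and vary one block at a time. We find that $\prod_{j\in B}h_{Q_j}(S)$ is a constant multiple of $\det S$ for each $B$. Rescaling gives the stated form. ∎

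The definition of a smooth convex problem in [10] asks for continuity on the feasible set. The pivots do not have this property: $d_2=x_{22}-x_{12}^2/x_{11}$ has no limit at $\operatorname{Diag}(0,1)$. For $n=2$, the system (5) repairs the defect. The second part of the next theorem shows that no diagonalization does so for larger $n$.

**Theorem 6** *Let $h$ be a diagonalization on $\mathcal S^n_{++}$.*

1. *If all the $h_j$ are rational functions, then $h$ is equivalent to $(d_1,\dots,d_n)$.*
2. *If $n\ge3$, then some $h_j$ has no continuous extension to $\mathcal S^n_+$.*

**Proof 6** Put $h$ in the form given by Theorem 4.

For part 1, suppose that there is a block $B=\{i,j\}$. In $X=L\operatorname{Diag}(S_B)L^T$, fix $L$ and the other block pivots at generic values. This shows that $h_{Q_i}$ and $h_{Q_j}$ are rational on $\mathcal S^2_{++}$.

If $S\succeq0$ has a null vector in $Q_i$, then $h_{Q_i}(S+\epsilon I)\to0$. Since $Q_i$ has interior points, such matrices fill an open piece of the irreducible quadric $\det S=0$. Hence $\det S$ divides the numerator of $h_{Q_i}$, written in lowest terms. The same holds for $h_{Q_j}$. Their product thus vanishes to order at least two along the quadric, although it is a constant multiple of $\det S$. So all blocks have order one.

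For part 2, let $B$ be the last block, which is not the only one. For $u\in\mathbb R^{|B|}$ with $\|u\|<1$, consider

$$X_\epsilon=\begin{bmatrix}\epsilon^2I&\epsilon\,e_1u^T\\ \epsilon\,ue_1^T&I\end{bmatrix}.$$

The limit of $X_\epsilon$ as $\epsilon\to0$ does not depend on $u$, while $S_B(X_\epsilon)=I-uu^T$. If $j\in B$, $q$ attains $h_{Q_j}(I)$, and $u^Tq\ne0$, then $h_{Q_j}(I-uu^T)<h_{Q_j}(I)$. Comparing this $u$ with $u=0$ gives two different limits for $h_j$. ∎

## 5 Second Derivatives and the Uniqueness of the Pivots

We now give two conditions on concave constraints that lead to Theorem 5 without assuming (2). Both rest on the following computation. For a differentiable frame $V$, define matrices of one-forms

$$\Omega=V^{-1}dV,\qquad\eta=V^T\,dX\,V.$$

The forms $\eta_{ij}=\eta_{ji}$, $i\le j$, are a basis for the one-forms at each point.

**Theorem 7** *Let $h_1,\dots,h_n$ be $C^2$ on an open subset of $\mathcal S^n_{++}$. Suppose that $\nabla h_j=v_jv_j^T$, where $V$ is nonsingular and $V^TXV=\operatorname{Diag}(c)$. Then there are continuous functions $m_{ij}$ such that*

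$$\Omega_{ij}=-m_{ij}\eta_{ij},\qquad c_im_{ij}+c_jm_{ji}=1\quad(i\ne j), \tag{10}$$

$$dc_j=(1-2c_jm_{jj})\,dh_j,\qquad\nabla^2h_j[H,H]=-2\sum_im_{ij}(v_i^THv_j)^2. \tag{11}$$

*For a diagonalization, $c=h$ and $m_{jj}=0$.*

**Proof 7** Locally the signs of the $v_j$ can be chosen to make $V$ continuously differentiable. We have $dh_j=\eta_{jj}$, and differentiating $V^TXV=\operatorname{Diag}(c)$ gives

$$dc_j=\eta_{jj}+2c_j\Omega_{jj},\qquad\eta_{ij}=-c_i\Omega_{ij}-c_j\Omega_{ji}\quad(i\ne j). \tag{12}$$

Also,

$$\nabla^2h_j[H,H']=2\sum_i\Omega_{ij}(H')\,\eta_{ij}(H).$$

Symmetry of this expression says that $\sum_i\Omega_{ij}\wedge\eta_{ij}=0$. By Cartan's lemma, $\Omega_{ij}=\sum_kM^j_{ik}\eta_{kj}$ for a symmetric matrix $M^j$.

Let $i\ne j$. Then $\Omega_{ij}$ lies in the span of the $\eta_{kj}$, $k=1,\dots,n$. By (12) and the corresponding statement for $\Omega_{ji}$, it also lies in the span of the $\eta_{ki}$. These spans meet in the multiples of $\eta_{ij}$. So every row of $M^j$ other than row $j$ is zero off the diagonal, and by symmetry $M^j$ is diagonal. Put $m_{ij}=-M^j_{ii}$ and substitute. ∎

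In linear programming, the constraints $x_j\ge0$ have mutually orthogonal gradients in the metric of the barrier. Here is what that property implies for SDP.

**Theorem 8** *Let $h_1,\dots,h_n$ be positive, concave, and $C^2$ on $\mathcal S^n_{++}$. Suppose that their gradients never vanish and that*

$$\operatorname{tr}(X\nabla h_i(X)\,X\nabla h_j(X))=0\qquad\text{for all }X\succ0\text{ and }i\ne j.$$

*Then $h_j=\phi_j(g_j)$, where $g$ is one of the diagonalizations in Theorem 5 and each $\phi_j$ is strictly increasing and concave.*

**Proof 8** A positive concave function cannot decrease along a half-line in its domain, so $\nabla h_j\succeq0$. The $n$ nonzero positive semidefinite matrices $X^{1/2}\nabla h_jX^{1/2}$ are mutually orthogonal. They therefore have orthogonal ranges and rank one, and Theorem 7 applies with $c_j=\operatorname{tr}(X\nabla h_j)>0$.

By (11), the form $dh_j/c_j$ is closed. Hence it equals $d\log g_j$ for a positive function $g_j$ on the cone. The vectors $\sqrt{g_j/c_j}\,v_j$ form a frame satisfying (2) for $g$.

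The function $g_j$ is homogeneous of degree one, and $dh_j$ is a positive multiple of $dg_j$. So, for each $t>0$, the function $X\mapsto h_j(tX/g_j(X))$ has zero derivative. Call its value $\phi_j(t)$. This is the restriction of $h_j$ to a ray, and it is strictly increasing and concave. ∎

There are concave factorizations of $\det X$ that are not diagonalizations, such as $h_j=(\det X)^{1/n}$ for $n\ge2$. Among all of them, the pivots are singled out by the ranks of their Hessians.

**Theorem 9** *Let $h_1,\dots,h_n$ be positive, concave, and $C^2$ on $\mathcal S^n_{++}$, with product $\det X$. Then*

$$\sum_j\operatorname{rank}\nabla^2h_j(X)\ \ge\ \frac{n(n-1)}2\qquad\text{for every }X\succ0.$$

*Equality holds for every $X$ if and only if $h$ is equivalent to $(d_1,\dots,d_n)$.*

**Proof 9** Put $\rho_j=X^{1/2}\nabla h_jX^{1/2}/h_j\succeq0$. Differentiating $-\log\det X=-\sum_j\log h_j$ twice in the direction $X^{1/2}HX^{1/2}$ gives

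$$\operatorname{tr}H^2=\sum_j(\operatorname{tr}\rho_jH)^2-\sum_j\frac1{h_j}\nabla^2h_j[X^{1/2}HX^{1/2},X^{1/2}HX^{1/2}].$$

The left-hand side has rank $n(n+1)/2$, and the first sum has rank at most $n$. This proves the inequality.

Suppose that equality holds everywhere. Cochran's theorem [5] says that positive semidefinite matrices which sum to the identity, and whose ranks sum to its order, are mutually orthogonal projections. Applied to the $2n$ forms above, it shows that the $\rho_j$ are orthonormal. As in Proof 8, they have rank one, and so $h$ is a diagonalization by Theorem 1.

By (11), the total rank is the number of nonzero $m_{ij}$. By (10), exactly one of $m_{ij},m_{ji}$ is therefore nonzero for each pair $i\neq j$. The continuous function $h_im_{ij}$ takes only the values zero and one, so it is constant.

In the form given by Theorem 5, the frame is block upper triangular by (4). Its diagonal blocks satisfy $dV_B=V_B\Omega_{BB}$. In a block $B=\{i,j\}$, we may assume that $m_{ji}\equiv0$. Then the column $q$ of $V_B$ belonging to $i$ is constant, and $h_i=q^TS_Bq$. Thus all the functions are rational, and Theorem 6 applies.

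Conversely, the pivots have an upper triangular frame. So $m_{ij}=0$ for $i>j$, and the total rank is $n(n-1)/2$. ∎

## 6 The Local Classification

If smoothness is required only on an open set, the eigenvalues must be added to the list. At generic points, the only other change is that convex sets are replaced with curves.

**Theorem 10** *Let $h$ be an infinitely differentiable diagonalization on $\mathcal O$. Each point of a dense open subset of $\mathcal O$ has a neighborhood on which $h$ is equivalent to a system built from block pivots as follows.*

1. *If $B=\{j\}$, then $h_j=S_B$.*
2. *If $B=\{i,j\}$, then $h_i$ is the value of $q^TS_Bq$ at a nondegenerate critical point on a fixed regular plane curve missing the origin, and $h_j=\det S_B/h_i$.*
3. *If $|B|\ge3$, then the $h_j$, $j\in B$, are the absolute values of the eigenvalues of $\Sigma S_B$. Here $\Sigma$ is a fixed diagonal matrix with entries $\pm1$, and the eigenvalues are distinct.*

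*Conversely, each such system is locally a diagonalization.*

**Proof 10** By (10), $m_{ji}\Omega_{ij}-m_{ij}\Omega_{ji}=0$ for $i\neq j$. Take the exterior derivative, using $d\Omega=-\Omega\wedge\Omega$ and $\Omega_{jj}=0$. The result is

$$(m_{ji}\,dm_{ij}-m_{ij}\,dm_{ji})\wedge\eta_{ij}=\sum_{k\ne i,j}(m_{ij}m_{jk}m_{ki}+m_{ji}m_{kj}m_{ik})\,\eta_{ik}\wedge\eta_{kj}.$$

No term on the right involves $\eta_{ij}$, so both sides vanish. For distinct $i,j,k$, we obtain

$$m_{ij}m_{jk}m_{ki}+m_{ji}m_{kj}m_{ik}=0, \tag{13}$$

$$(m_{ji}\,dm_{ij}-m_{ij}\,dm_{ji})\wedge\eta_{ij}=0. \tag{14}$$

Say that $i$ *precedes* $j$ if $i=j$ or $m_{ij}\ne0$. Any two indices are comparable by (10). The relation is also transitive: if $m_{ij}m_{jk}\ne0$ and $m_{ik}=0$, then $m_{ki}\ne0$, contradicting (13).

Off the boundaries of the closed sets $\{m_{ij}=0\}$, which are nowhere dense, this relation is locally constant. Work in a small ball around such a point $X_0$. Take the classes of mutually preceding indices as blocks, numbered in order, and apply a congruence so that $V(X_0)=I$.

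Since $\Omega$ is block upper triangular, so is $V$. Its diagonal blocks satisfy

$$V_B^TS_BV_B=\operatorname{Diag}(h_j:j\in B),\qquad dV_B=V_B\Omega_{BB}.$$

As $\Omega_{BB}$ has zero diagonal, $\det V_B=1$. This settles the case $|B|=1$.

Suppose that $|B|\ge3$, and put $t_{ij}=-m_{ij}/m_{ji}$ for distinct $i,j\in B$. By (13), $t_{ij}t_{jk}t_{ki}=1$. By (14), $d\log|t_{ij}|$ is a multiple of $\eta_{ij}$. Since $\eta_{ij},\eta_{jk},\eta_{ki}$ are independent, all the $t_{ij}$ are constant.

Hence $t_{ij}=\gamma_j/\gamma_i$ for nonzero constants $\gamma_j$. With $\Gamma=\operatorname{Diag}(\gamma)$, this says that $\Gamma\Omega_{BB}+\Omega_{BB}^T\Gamma=0$. It follows that $V_B^{-T}\Gamma V_B^{-1}$ is constant, and so $V_B^T\Gamma V_B=\Gamma$. The numbers $h_j/\gamma_j$ are therefore the eigenvalues of $\Gamma^{-1}S_B$. They are distinct, because (10) becomes

$$\gamma_im_{ij}\,(h_i/\gamma_i-h_j/\gamma_j)=1.$$

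A diagonal congruence and a rescaling replace $\Gamma$ with its matrix of signs.

Suppose that $B=\{i,j\}$. By (10), the map $X\mapsto V_B$ has constant rank one. Locally, then, $V_B=[\,q(\tau)\ \ p(\tau)\,]$ for a real parameter $\tau=\tau(X)$. We have $q'=\beta p$ and $p'=\alpha q$, where $\Omega_{ji}=\beta\,d\tau$, $\Omega_{ij}=\alpha\,d\tau$, and $\beta\ne0$.

With $S_B$ held fixed, the derivative of $q^TS_Bq$ along the curve is $2\beta\,q^TS_Bp$, which vanishes at $\tau(X)$. The second derivative there is $2\beta(\alpha h_i+\beta h_j)$. It is nonzero, since $(\alpha h_i+\beta h_j)\,d\tau=-\eta_{ij}$ by (12). Finally, $h_ih_j=\det S_B$.

For the converse, Sections 2.1 and 2.2 leave only case 2 to check. The critical point is a smooth function of $S$, and $\nabla h_i=qq^T$ with $q^TSq=h_i$. Then $\nabla\log h_j=S^{-1}-qq^T/h_i$ annihilates $Sq$. It therefore has rank at most one, and Theorem 1 applies. ∎

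## 7 Comparison with the Pivot Formulation

What changes if the method of [10] is run with another $C^2$ diagonalization on $\mathcal S^n_{++}$? With the slack variables reset to $h_j(X)$, the constraints (1) contribute the quadratic form

$$\sum_jy_j\left(\frac{(dh_j[H])^2}{h_j}-\nabla^2h_j[H,H]\right)$$

to the normal equations. Put $\tilde H_{ij}=v_i^THv_j/\sqrt{h_ih_j}$ and $\pi_{ij}=h_im_{ij}$. By Theorem 7, this form equals

$$\sum_jy_jh_j\,\tilde H_{jj}^2+2\sum_{i<j}\big(\pi_{ij}\,y_jh_j+(1-\pi_{ij})\,y_ih_i\big)\,\tilde H_{ij}^2.$$

Concavity gives $0\le\pi_{ij}\le1$. So the form is diagonal in the frame, and each off-diagonal entry is weighted by an average of two complementarity products.

For the pivots, $\pi_{ij}=1$ whenever $i<j$, and the later product is always the one used (compare [9]). One might hope for a diagonalization that treats all the indices symmetrically. Theorem 5 rules this out for $n\ge3$. There is always a fixed ordering in which $\pi_{ij}=1$ for all $i<j$, except on a set of disjoint adjacent pairs.

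We have not tested whether the freedom within those pairs helps in practice. Our classification also concerns only real symmetric matrices and systems of exactly $n$ functions. The proof of Theorem 4 separates real convex cones, and the Hermitian case would need another argument.
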